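# Minimal L2-Consistent Data-Transmission: An Exact Formula at Horizon Two and a Hardness Gap at Horizon Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspeel, Bako and Ozay proposed a heuristic for minimizing the number of scalar messages that a linear encoder-decoder controller sends under an L2 gain bound. We study how far any such method can go. For horizons up to two and a strictly feasible bound, the minimum is a count of scaled singular values and can be computed in polynomial time. For each fixed horizon of three or more, with the state dimension part of the input, there is a constant $\delta>0$ such that approximating the minimum within a factor $1+\delta$ is NP-hard, even if the gain may also grow by that factor. At the same horizons, no algorithm of any running time can approximate arbitrarily well the asymptotic number of messages per plant when identical plants share one encoder and one decoder. If the horizon may grow, the factor $1+1/400$ is NP-hard under every constant relaxation of the gain.

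## I. INTRODUCTION

When a network separates the sensors of a plant from its actuators, computing on both sides can save many transmissions. Aspeel, Bako and Ozay [1] showed that minimizing the number of transmissions under an L2 gain bound is a rank minimization problem. They treat it with a nuclear norm heuristic followed by a greedy approximate causal factorization. Neither step has a guarantee of near-optimality, and their lower bound, a count of singular values, is not always attained.

This work asks whether better methods can close these gaps. The answer changes between horizon two and horizon three. We also consider identical plants that share a link, as the two axes of the benchmark in [1] do.

### 1) Related works

Causal factorization originates in [2], and a multi-agent version, again solved by convex relaxation, appears in [3]. Schedules and performance limits for the number of transmission *instants* are studied in [4]–[6]. In [1], minimizing the band of an approximate factorization is described as hard because the transmission times must be selected, but no reduction is given. Inapproximability is known for sensor selection [7], where measurements come from a prescribed list. In contrast, an encoder may send any linear combination of past states, and a fixed horizon allows only polynomially many schedules.

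Our exact formula combines interpolation in nest algebras [8] with Karow's max-min principle for two Hermitian forms [9]. We include short proofs of the versions we need. Our lower bounds start from the PCP theorem [10] and from MIP\*=RE [11] with answers of constant size [12]. Gap-preserving reductions from MIP\*=RE to other games are developed in [13], [14]. We also borrow the construction of quantum expanders from group representations [15] and, in Subsection IV-E, the use of side information from index coding [16].

### 2) Contributions

We consider the linear controllers of [1], whose transmission times are fixed offline. Our first contribution is an exact formula for the minimum band of a matrix with two block rows. It gives the minimum number of transmissions for horizons $T\le2$ under strict feasibility (Theorem 1).

Our second and main contribution concerns every fixed $T\ge3$ (Theorem 2). Unless P = NP, there is no polynomial-time approximation scheme, even with a small constant slack in the gain. For many identical plants, there is no approximation scheme at all. Both statements hold for time-invariant plants with identity weights and bounded matrix norms, whose state dimension is unrestricted. The key step is to show that three quadratic inequalities on a subspace can simulate a two-player game, even when a constant fraction of the dimensions is discarded.

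Finally, when the horizon is part of the input, a hardness gap survives every constant relaxation of the gain (Theorem 3).

### 3) Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$. *Causal* means block-lower-triangular. The number of singular values of $\mathbf X$ greater than $\epsilon$ is $\nu_\epsilon(\mathbf X)$. The pseudoinverse of $M$ is $M^+$.

We write $\tau$ for the trace divided by the dimension, and $\|M\|_\tau^2=\tau(M^\top M)$. For square $M$, we have $|\tau(M)|\le\|M\|_\tau$. For $M\succeq0$, we have $\|M\|_\tau^2\le\|M\|\,\tau(M)$. Replacing all singular values of a square matrix $M$ by one gives an orthogonal $U$ with

$$\|M-U\|_\tau\le\|M^\top M-I\|_\tau=\|MM^\top-I\|_\tau. \tag{1}$$

## II. PROBLEM STATEMENT

Consider the plant $x_{t+1}=Ax_t+Bu_t+Dw_t$ over a horizon $T$, with weights $Q,R\succeq0$. A controller with $r$ transmissions sends scalars $m_1,\dots,m_r$ at times $t_1\le\dots\le t_r$:

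$$m_k=\sum_{s\le t_k}e_{(k,s)}^\top x_s,\qquad u_t=\sum_{k:\,t_k\le t}d_{(t,k)}m_k. \tag{2}$$

As in the synthesis constraint of [1], the disturbance $\mathbf w=(x_0,w_0,\dots,w_{T-1})$ includes the initial state. The gain is at most $\gamma$ if

$$\sum_{t=0}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\le\gamma^2\|\mathbf w\|^2\quad\text{for all }\mathbf w. \tag{3}$$

We call $\gamma$ *strictly feasible* if some controller has a smaller gain.

**Problem 1.** Given rational data, find the least $r$ for which a controller (2) satisfies (3).

We denote this minimum by $r_1(\gamma)$. Tensoring $A,B,D,Q,R$ with $I_N$ describes $N$ decoupled copies of the plant with one encoder, one decoder and a bound on the total gain. Their minimum is denoted $r_N(\gamma)$. Controllers can be run side by side, so $r_N$ is subadditive in $N$ and

$$r_\infty(\gamma):=\lim_{N\to\infty}r_N(\gamma)/N=\inf_N r_N(\gamma)/N.$$

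For a causal matrix $\mathbf X$, let $\operatorname{band}_\epsilon(\mathbf X)$ be the least rank of a causal $\mathbf Y$ with $\|\mathbf X-\mathbf Y\|\le\epsilon$. Blocks may have unequal sizes, since padding with zeros does not change this number.

**Lemma 1** ([2]; see [1, Section III-A]). *A causal matrix $\mathbf K$ can be implemented in the form (2) with $\operatorname{rank}\mathbf K$ messages, and with no fewer.*

Hence $r_1(\gamma)$ is the least rank of a causal $\mathbf K$ such that $\mathbf u=\mathbf{Kx}$ satisfies (3). Likewise, $\operatorname{band}_\epsilon(\mathbf X)$ is the least band of an $\epsilon$-causal factorization in the sense of [1].

## III. EXACT SOLUTION AT HORIZON TWO

In Subsection III-A, we express the band through the disturbances that generate only zero messages. In Subsection III-B, we use this to solve the two-step case.

### A. Silent subspaces

Let $\mathbf X$ be causal with $n$ columns. For an input $\omega=(\omega_0,\omega_1,\dots)$ and its output $z=\mathbf X\omega$, define

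$$q_t(\omega)=\sum_{s\le t}\big(\epsilon^2\|\omega_s\|^2-\|z_s\|^2\big).$$

A subspace is *$\epsilon$-silent* if every $q_t$ is nonnegative on it.

**Lemma 2** (cf. [8]). *For $\epsilon>0$, $\operatorname{band}_\epsilon(\mathbf X)$ is the least codimension of an $\epsilon$-silent subspace.*

*Proof.* By scaling, take $\epsilon=1$. If $\mathbf Y$ is causal and $\|\mathbf X-\mathbf Y\|\le1$, then $\mathbf X$ agrees with a causal contraction on $\ker\mathbf Y$. So $\ker\mathbf Y$ is silent.

Conversely, let $W$ be silent. Choose linear maps $\phi_t$ on $W$ with $\|\phi_t(\omega)\|^2=q_t(\omega)$, and set $\phi_{-1}=0$. On $W$,

$$\|\phi_t\|^2+\|z_t\|^2=\|\phi_{t-1}\|^2+\|\omega_t\|^2.$$

Thus $(\phi_{t-1},\omega_t)\mapsto(\phi_t,z_t)$ is a well-defined isometry on a subspace. Extend it by zero on the orthogonal complement. Running these maps in sequence on an arbitrary input defines a causal contraction $\mathbf G$ that equals $\mathbf X$ on $W$. Then $\mathbf Y=\mathbf X-\mathbf G$ has rank at most $n-\dim W$. ∎

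### B. Scaled singular values

**Lemma 3** (Karow [9]). *Let $S_0,S_1$ be real symmetric $n\times n$ matrices and $S_s=(1-s)S_0+sS_1$. The least codimension of a subspace on which both forms are nonnegative equals the largest number $\nu$ of negative eigenvalues of $S_s$ over $s\in[0,1]$.*

*Proof.* Every $S_s$ is nonnegative on such a subspace, so its codimension is at least $\nu$.

For the converse, add $2\theta I$ to both matrices and perturb each by less than $\theta$. Every $S_s$ now has at least $n-\nu$ positive eigenvalues. A generic perturbation makes $S_1-S_0$ invertible and the roots $s_j$ of $\det S_s$ simple and different from $0$ and $1$. It suffices to find a common positive subspace of dimension $n-\nu$ in this case, since the Grassmannian is compact and we can let $\theta\to0$.

The kernel vectors $v_j$ of the $S_{s_j}$ form a complex basis. By symmetry, $v_i^\top S_sv_j=0$ for $i\ne j$, and $v_j^\top S_sv_j=c_j(s-s_j)$ with $c_j\ne0$. So $\mathbb R^n$ splits into lines and planes that are orthogonal for all $S_s$.

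On the plane of a nonreal root, the vector $\zeta v_j+\bar\zeta\bar v_j$ has value $2\operatorname{Re}(\zeta^2c_j(s-s_j))$. Taking $\zeta^2c_j=\pm\mathrm i$ gives nonzero constants of both signs. The plane therefore contributes exactly one positive eigenvalue, and it contains a vector that is positive for every $s$. Keep that vector.

Normalize each real line so that its value is $s-s_j$ (*rising*) or $s_j-s$ (*falling*). Choose a non-root $s^*\in[0,1]$ at which the fewest lines are positive. Keep the lines that are positive on all of $[0,1]$.

By minimality, the $k$-th falling root in $(s^*,1)$ comes after the $k$-th rising root there. Pair these two lines. Symmetrically, pair each rising root in $(0,s^*)$ with its own falling root between it and $s^*$. In every pair, the rising root $a$ precedes the falling root $b$, so the sum of the two vectors has constant value $b-a>0$. Keep these sums.

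The kept vectors are mutually orthogonal and positive for all $s\in[0,1]$. There is one for each positive eigenvalue of $S_{s^*}$. ∎

The next lemma applies the standard completion of squares [17], which also underlies [4], [5].

**Lemma 4.** *If $\gamma$ is strictly feasible, there is a causal $\mathbf X$ with $T$ block rows, given by (5) below, such that $r_N(\gamma)=\operatorname{band}_1(\mathbf X\otimes I_N)$ for all $N$.*

*Proof.* Set $P_T=Q$, $\Lambda_T=R$ and $F_T=0$. For $t=T-1,\dots,0$, set

$$\begin{aligned}
\Gamma_{t+1}&=\gamma^2I-D^\top P_{t+1}D, & \bar P_t&=P_{t+1}+P_{t+1}D\Gamma_{t+1}^{-1}D^\top P_{t+1},\\
\Lambda_t&=R+B^\top\bar P_tB, & F_t&=-\Lambda_t^+B^\top\bar P_tA,
\end{aligned}$$

and $P_t=Q+A^\top\bar P_tA-F_t^\top\Lambda_tF_t$. Let $\Gamma_0=\gamma^2I-P_0$. With $\tilde w_0=x_0$ and $\tilde w_{t+1}=w_t-\Gamma_{t+1}^{-1}D^\top P_{t+1}(Ax_t+Bu_t)$, the left side of (3) minus its right side equals

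$$\sum_{t=0}^T\Big(\|\Lambda_t^{1/2}(u_t-F_tx_t)\|^2-\tilde w_t^\top\Gamma_t\tilde w_t\Big). \tag{4}$$

The recursion is well defined because $\Gamma_t\succ0$, by backward induction. Indeed, apply a controller of gain below $\gamma$ to a disturbance whose first nonzero block $\omega$ has index $t$, continued so that all later $\tilde w_s$ vanish. The difference in (3) is negative. Completing squares from time $t$ onward shows that it is at least $-\omega^\top\Gamma_t\omega$.

Let $\Lambda,\Gamma,F$ be the corresponding block-diagonal matrices, and let $\mathcal D=\operatorname{blkdiag}(I,D,\dots,D)$. The dynamics read $\mathbf x=\Psi\mathcal D\tilde{\mathbf w}+\mathcal G\mathbf u$, where $\Psi$ is causal with identity diagonal and $\mathcal G$ is strictly causal. The map

$$\mathbf K\mapsto\mathbf K'=(I-F\mathcal G)\mathbf K(I-\mathcal G\mathbf K)^{-1}\Psi$$

is a rank-preserving bijection of causal matrices. In closed loop, $\mathbf w\mapsto\tilde{\mathbf w}$ is invertible and $\mathbf u-F\mathbf x=(\mathbf K'-F\Psi)\mathcal D\tilde{\mathbf w}$. By (4), constraint (3) is equivalent to $\|\mathcal L\mathbf K'\mathcal R-\mathbf X\|\le1$, where

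$$\mathcal L=\Lambda^{1/2},\qquad\mathcal R=\mathcal D\Gamma^{-1/2},\qquad\mathbf X=\mathcal LF\Psi\mathcal R. \tag{5}$$

This gives $\operatorname{band}_1(\mathbf X)\le r_1(\gamma)$. Conversely, a causal $\mathbf Y$ with $\|\mathbf X-\mathbf Y\|\le1$ yields the feasible choice $\mathbf K'=\mathcal L^+\mathbf Y\mathcal R^+$, because $\mathcal L\mathbf K'\mathcal R-\mathbf X=\mathcal L\mathcal L^+(\mathbf Y-\mathbf X)\mathcal R^+\mathcal R$.

Since $F_T=0$, the last block row and column of $\mathbf X$ vanish and can be deleted. The whole construction commutes with tensoring by $I_N$. ∎

We can now state our first result. For two blocks, one scaling parameter makes the singular value bound of [1] exact.

**Theorem 1.** *For every $\epsilon>0$,*

$$\operatorname{band}_\epsilon\begin{bmatrix}X_{00}&0\\X_{10}&X_{11}\end{bmatrix}=\max_{0\le\lambda\le1}\nu_\epsilon(\mathbf X_\lambda),\qquad \mathbf X_\lambda:=\begin{bmatrix}X_{00}&0\\\lambda X_{10}&X_{11}\end{bmatrix}. \tag{6}$$

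*If $T\le2$ and $\gamma$ is strictly feasible, then $r_N(\gamma)=Nr_1(\gamma)$ for all $N$, and $r_1(\gamma)$ can be computed in polynomial time.*

*Proof.* For $\lambda>0$, the form $(1-\lambda^2)q_0+\lambda^2q_1$ is the form of $\epsilon^2I-\mathbf X_\lambda^\top\mathbf X_\lambda$ evaluated at $(\omega_0,\lambda\omega_1)$. So it has $\nu_\epsilon(\mathbf X_\lambda)$ negative eigenvalues. Both counts are lower semicontinuous in $\lambda$, so including $\lambda=0$ changes neither maximum. Lemmas 2 and 3 give (6). Its right side is multiplied by $N$ under tensoring, so Lemma 4 gives $r_N=Nr_1$.

In the coordinates $\tilde{\mathbf w}$, the forms $q_0,q_1$ of (5) are rational and computable in polynomial time. By Descartes' rule, the number of negative eigenvalues of $(1-s)q_0+sq_1$ is determined by the signs of the coefficients of its characteristic polynomial. These coefficients are polynomials in $s$. Isolate the roots of the nonzero ones, and test one rational point in each remaining interval of $[0,1]$. By lower semicontinuity, this finds the maximum. ∎

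## IV. FROM GAMES TO PLANTS

This section proves the lower bounds. Subsection IV-A realizes arbitrary quadratic forms in a plant. Subsection IV-B shows that three forms can encode a linear equation in orthogonal matrices, and Subsection IV-C encodes a game in such an equation. Subsection IV-D combines these steps. Subsection IV-E treats large relaxations of the gain.

### A. Realizing quadratic forms

We use causal matrices with input blocks $(\xi,v_0),v_1,\dots,v_{T-1}$ and outputs

$$z_t=C_t\xi+\bar Cv_t,\qquad t=0,\dots,T-1. \tag{7}$$

**Lemma 5.** *Let $\mathbf X$ be a rational matrix of the form (7), and let $\beta\ge1$ bound $\|\bar C\|$ and all $\|C_t\|$. Given an integer $M\ge1$, one can construct in polynomial time a plant with horizon $T$, $Q=I$ and $R=I$ such that, for all $N$,*

$$\begin{aligned}
r_N(M^2\epsilon)&\ge\operatorname{band}_\epsilon(\mathbf X\otimes I_N)&&\text{for }\epsilon\ge0,\\
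r_N(M^2\epsilon+6T\beta M)&\le\operatorname{band}_\epsilon(\mathbf X\otimes I_N)&&\text{for }0\le\epsilon\le2.
\end{aligned}$$

*The norms of $A,B,D$ are bounded in terms of $T,\beta,M$.*

*Proof.* Take the state $(\xi^0,\dots,\xi^{T-1},v,y)$ with dynamics

$$\xi^0_{t+1}=0,\qquad\xi^1_{t+1}=M\xi^0_t,\qquad\xi^{j+1}_{t+1}=\xi^j_t\ \ (j\ge1),\qquad v_{t+1}=w_t,$$

$$y_{t+1}=M^2(\hat z_t-u_t),\qquad\hat z_t:=C_0\xi^0_t+M^{-1}\sum_{j\ge1}C_j\xi^j_t+\bar Cv_t.$$

This construction commutes with tensoring, so it suffices to treat $N=1$. Put $\xi=\xi^0_0$. For $t<T$,

$$\hat z_t=z_t+M^{-1}\sum_{j>t}C_j\xi_0^{j-t}.$$

Hence $\|\hat z-z\|\le T\beta\|\mathbf w\|/M$.

Suppose that $\mathbf K$ has gain at most $M^2\epsilon$. Set all disturbances other than $\xi,v_0,\dots,v_{T-1}$ to zero, so that $\hat z=z$. The closed-loop map $\mathbf Y$ from these inputs to $u_0,\dots,u_{T-1}$ is causal and has rank at most $\operatorname{rank}\mathbf K$. The cost of $y$ alone gives $\|\mathbf X-\mathbf Y\|\le\epsilon$.

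Conversely, let $\mathbf Y$ be causal with $\|\mathbf X-\mathbf Y\|\le\epsilon\le2$. Its $t$-th input block consists of coordinates of $x_t$. Together with $u_T=0$, it therefore defines a controller of the same rank. For $\|\mathbf w\|=1$, the sequence $y_1,\dots,y_T$ has norm at most $M^2\epsilon+T\beta M$. The input sequence has norm at most $\|\mathbf X\|+2\le4T\beta$. All remaining state components together have norm at most $\sqrt TM$. Adding these bounds proves the second inequality. ∎

Now let $S_0,\dots,S_{T-1}$ be symmetric matrices of order $n_\xi$ and norm at most one. Let $\kappa_N(\eta)$ be the largest dimension of a subspace on which

$$\xi^\top(S_t\otimes I_N)\xi\ge-\eta\|\xi\|^2\quad\text{for all }t.$$

With $S_{-1}=I$ and $G_t=(I+S_t-S_{t-1})/2$, define $\mathbf X$ by

$$z_t=\Big((I-G_t)\xi,\ \tfrac34G_t\xi+\tfrac54v_t\Big). \tag{8}$$

Both $G_t$ and $I-G_t$ have norm at most $3/2$, so this has the form (7) with $\beta=2$.

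**Lemma 6.** *For $0\le\theta<1/4$,*

$$\kappa_N(\theta)\le(T+1)n_\xi N-\operatorname{band}_{\sqrt{1+\theta}}(\mathbf X\otimes I_N)\le\kappa_N(14T\theta).$$

*Proof.* By Lemma 2, the middle term is the largest dimension of a silent subspace. We omit the factors $I_N$. Put $e_t=\frac54G_t\xi+\frac34v_t$. Expanding (8) gives

$$\|v_t\|^2-\|z_t\|^2=\xi^\top(S_t-S_{t-1})\xi-\|e_t\|^2.$$

Therefore

$$q_t=\xi^\top S_t\xi-\sum_{s\le t}\|e_s\|^2+\theta\Big(\|\xi\|^2+\sum_{s\le t}\|v_s\|^2\Big).$$

Choosing each $v_s$ so that $e_s=0$ proves the first inequality. For the second, $\|v_s\|^2\le4\|e_s\|^2+13\|\xi\|^2$ gives

$$q_t\le\xi^\top S_t\xi+14T\theta\|\xi\|^2-(1-4\theta)\sum_{s\le t}\|e_s\|^2.$$

So the projection onto $\xi$ is injective on a silent subspace, and its image is admissible for $\kappa_N(14T\theta)$. ∎

### B. Three forms encode an equation in orthogonal matrices

Let $H=[H_1\ \cdots\ H_p]$, where each $H_j$ has $n$ columns and $\|H\|\le1$. Define its *defect* by

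$$\operatorname{def}_N(H)=\min\Big\{\Big\|\sum_{j=1}^p(H_j\otimes I_N)U_j\Big\|_\tau:\ U_1,\dots,U_p\text{ orthogonal of order }nN\Big\}.$$

Put $h=pn$ and $\Omega=\frac1p\operatorname{diag}(1,\dots,p)\otimes I_n$. Let $\Pi$ be the orthogonal projector onto the vectors of $\mathbb R^h$ whose $p$ blocks are equal. On $\xi=(f,g)\in\mathbb R^{2h}$, consider the forms

$$S_0=\|f\|^2-\|g\|^2,\qquad S_1=g^\top\Omega g-f^\top\Omega f,\qquad S_2=\|(I-\Pi)f\|^2-\|Hg\|^2, \tag{9}$$

and set $S_t=S_2$ for $t>2$. Their matrices have norm at most one. The first two forms force a large subspace to be close to the graph of a block-diagonal orthogonal matrix. The third tests the equation.

**Lemma 7.** *For the forms (9), all $N$ and all $0<\eta\le1/3$:*

1. *$\kappa_N(\eta)\ge\big(1-4\operatorname{def}_N(H)^2/\eta^2\big)hN$.*
2. *If $\kappa_N(\eta)\ge(1-\eta)hN$, then $\operatorname{def}_N(H)\le c_p\sqrt\eta$, where $c_p$ depends only on $p$.*

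*Proof.* We omit the factors $I_N$. For $\Theta=\operatorname{blkdiag}(U_1,\dots,U_p)$,

$$\Big\|\sum_jH_jU_j\Big\|_\tau=p\,\|H\Theta\Pi\|_\tau. \tag{10}$$

For the first claim, take optimal $U_j$. By (10), at most $4hN\operatorname{def}_N(H)^2/\eta^2$ singular values of $H\Theta\Pi$ exceed $\eta/2$. Let $f$ be orthogonal to their right singular vectors, and put $g=\Theta f$. Then $S_0=S_1=0$ and $\|Hg\|\le\|(I-\Pi)f\|+\frac\eta2\|f\|$. Hence $S_2\ge-2\eta\|f\|^2=-\eta\|\xi\|^2$.

For the second claim, take a subspace attaining $\kappa_N(\eta)$. The inequality for $S_0$ gives $\|g\|^2\le(1+3\eta)\|f\|^2$ and $\|\xi\|^2\le3\|f\|^2$ on it. So it is a graph $g=\Theta f$ over the range of an orthogonal projector $P$ with $\tau(I-P)\le\eta$. Extend $\Theta$ so that $\Theta=\Theta P$. The inequalities for $S_0$ and $S_1$ give

$$\Delta_0:=(1+3\eta)I-\Theta\Theta^\top\succeq0,\qquad\Delta_1:=\Theta^\top\Omega\Theta-P\Omega P+3\eta I\succeq0.$$

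The terms containing $\Theta$ cancel in

$$\tau(\Omega\Delta_0)+\tau(\Delta_1)=\tau(\Omega(I-P))+3\eta\,\tau(\Omega)+3\eta\le7\eta.$$

Both summands are nonnegative and $\Omega\succeq I/p$. Thus $\tau(\Delta_0)\le7p\eta$ and $\tau(\Delta_1)\le7\eta$.

Write $\approx$ for equality up to $O(\sqrt\eta)$ in $\|\cdot\|_\tau$, with constants depending only on $p$. All matrices involved have bounded norm, so $\Delta_0\approx0$, $\Delta_1\approx0$ and $P\approx I$. It follows that

$$\Theta\Theta^\top\approx I,\qquad\Theta^\top\Omega\Theta\approx\Omega,\qquad\Theta\Omega\approx\Theta\Theta^\top\Omega\Theta\approx\Omega\Theta.$$

Block $(i,j)$ of $\Omega\Theta-\Theta\Omega$ is $\frac{i-j}p\Theta_{ij}$. Hence $\Theta$ is close to its block-diagonal part. Applying (1) to each diagonal block gives $\Theta\approx\hat\Theta$, with $\hat\Theta$ block-diagonal and orthogonal.

Finally, the inequality for $S_2$ gives $\Theta^\top H^\top H\Theta\preceq P(I-\Pi)P+3\eta I$. Compressing by $\Pi$ and taking traces,

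$$\|H\Theta\Pi\|_\tau^2\le\|(I-\Pi)(I-P)\Pi\|_\tau^2+3\eta\le4\eta.$$

So $H\hat\Theta\Pi\approx0$, and (10) concludes the proof. ∎

### C. Encoding a game with a bounded number of unknowns

A *game with $k$ answers* is a list of question pairs $(i_e,j_e)$, $e=1,\dots,m$, with repetitions allowed. Each pair has a set $\mathcal F_e\subseteq\{1,\dots,k\}^2$ of losing answers. A *strategy of dimension $N$* consists of real positive semidefinite $N\times N$ matrices $\mathsf A_i^a,\mathsf B_j^b$ with $\sum_a\mathsf A_i^a=\sum_b\mathsf B_j^b=I$ for all questions. It is *projective* if these matrices are projectors. Its *loss* is

$$\frac1m\sum_{e=1}^m\ \sum_{(a,b)\in\mathcal F_e}\tau\big(\mathsf A_{i_e}^a\mathsf B_{j_e}^b\big).$$

**Lemma 8** ([10]; [12, Theorem 6.10], see also [13, Section 1 and Theorem 2.2]). *There are constants $k$ and $\ell_0>0$ such that the following hold for games with $k$ answers.*

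1. *It is NP-hard to distinguish games with a one-dimensional projective strategy of loss zero from games in which every one-dimensional strategy has loss at least $\ell_0$.*
2. *From a Turing machine, one can compute a game with the following property. If the machine halts, there are projective strategies of arbitrarily small loss. Otherwise, every strategy of every dimension has loss at least $\ell_0$.*

We explain how this matches the cited statements. One-dimensional strategies are classical randomized strategies, so item 1 is the PCP theorem. In item 2, the list is obtained by enumerating the verifier's coin tosses. Our strategies are quantum strategies on a maximally entangled state, so the cited soundness applies. The cited completeness holds with synchronous strategies. These are mixtures of complex projective strategies of the above form, and a complex strategy becomes real when its dimension is doubled. A common $k$ is obtained by adding answers that always lose.

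Lemma 7 keeps a constant gap only if $p$ is bounded. We therefore store the matrices for all questions in one unknown, and enforce its structure by a bounded number of commutation tests.

For $n=2md$, index $\mathbb R^n=\mathbb R^m\otimes\mathbb R^d\otimes\mathbb R^2$ by triples $(e,o,\iota)$. Let $\mathcal C$ be the space of block-diagonal matrices of order $nN$ whose $N\times N$ block at $(e,o,\iota)$ depends only on the question $i_e$. A *reflection* is a symmetric orthogonal matrix. Matrices acting on some of the tensor factors are extended by identities.

**Lemma 9.** *In polynomial time, one can compute $d$, depending only on $m$, and 17 integer reflections $\Sigma$ of order $n$ with the following properties for all $N$. They commute with $\mathcal C$, and every matrix $U$ of order $nN$ satisfies*

$$\min_{U'\in\mathcal C}\|U-U'\|_\tau\le c\max_\Sigma\|\Sigma U-U\Sigma\|_\tau,$$

*where $c$ is an absolute constant.*

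*Proof.* Let $\varepsilon$ denote the maximum. We introduce the reflections in four groups, each of which commutes with $\mathcal C$ by construction. Each group lets us move $U$ by $O(\varepsilon)$ into a smaller space, after which all commutators are still $O(\varepsilon)$.

First, choose a prime $\pi\in[2m,4m]$ and let $d=\pi^2+\pi+1$. The group $SL_3(\mathbb Z)$ acts 2-transitively on the $d$ points of the projective plane over $\mathbb F_\pi$. It is generated by six elementary matrices and has Kazhdan's property (T) [18]. That is, in every orthogonal representation, the distance from a vector to the fixed space is at most an absolute constant times its largest displacement by a generator.

Write each of the six permutations as a product of two involutions. This gives 12 reflections on $\mathbb R^d$. Apply property (T) to the action on $U$ by conjugation. By 2-transitivity, and up to the order of the factors, $U$ is within $O(\varepsilon)$ of

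$$U_1\otimes I_d+U_2\otimes\psi\psi^\top,\qquad\psi=(1,\dots,1)^\top/\sqrt d.$$

Since $d$ is odd, we can add a diagonal reflection $\Sigma_0$ on $\mathbb R^d$ of trace one. It commutes with the first term, while $\|\Sigma_0\psi\psi^\top-\psi\psi^\top\Sigma_0\|_\tau^2=(2-2/d^2)\|\psi\psi^\top\|_\tau^2$. So the second term is $O(\varepsilon)$ and can be dropped.

Second, add $\operatorname{diag}(1,-1)$ and the coordinate swap on $\mathbb R^2$. Apply $U\mapsto(U+\Sigma U\Sigma)/2$ for each in turn. This leaves a matrix $Z\otimes I_{2d}$, where $Z$ has $N\times N$ blocks $Z_{ee'}$.

Third, label the indices $e$ by distinct strings in $\{0,1\}^s$, where $m\le2^s\le2m$. Read $o\in\{1,\dots,d\}$ modulo $2^s$ as such a string, and add the diagonal reflection with entries $(-1)^{\langle e,o\rangle}$. For any $l\le d$, each residue modulo $l$ accounts for at least a fraction $1/(2l)$ of the values of $o$. So two distinct indices $e,e'$ receive opposite signs for at least a quarter of these values. The squared commutator is therefore at least $\frac1m\sum_{e\ne e'}\|Z_{ee'}\|_\tau^2$. We can drop the off-diagonal blocks.

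Fourth, identify each class $\{e:i_e=i\}$, of size $l$ say, with $\mathbb Z_l$. Add the permutation $(e,o)\mapsto(o-e\bmod l,\ o)$, which is an involution. The class contributes at least

$$\frac1m\cdot\frac1{2l}\sum_{e,e'}\|Z_{ee}-Z_{e'e'}\|_\tau^2=\frac1m\sum_e\|Z_{ee}-\bar Z\|_\tau^2$$

to the squared commutator, where the sums run over the class and $\bar Z$ is its mean block. Replacing each block by its class mean gives an element of $\mathcal C$. ∎

**Lemma 10.** *For each $k$, there are constants $p$ and $c'$ with the following property. From a game with $k$ answers, one can compute in polynomial time a rational $H=[H_1\ \cdots\ H_p]$ with $\|H\|\le1$ such that, for all $N$:*

1. *If a projective strategy of dimension $N$ has loss $\ell$, then $\operatorname{def}_N(H)^2\le64\ell$.*
2. *Some strategy of dimension $N$ has loss at most $c'\operatorname{def}_N(H)$.*

*Proof.* Let $\mathcal C'$ be defined like $\mathcal C$, using the questions $j_e$. Let $J$ be the quarter-turn on the factor $\mathbb R^2$. Let $L_{ab}$ be the diagonal projector onto the indices $e$ with $(a,b)\in\mathcal F_e$. Both commute with $\mathcal C$ and $\mathcal C'$.

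Take orthogonal unknowns $U^a,V^b$, for $1\le a,b\le k$, and impose:

- **(C1)** $PU^a+I-P$ is orthogonal, for each $P=(I+\Sigma)/2$ with $\Sigma$ from Lemma 9.
- **(C2)** $\frac35I+\frac45JU^a$ is orthogonal.
- **(C3)** $\sum_a(I-U^a)=2I$.
- **(C4)** $I+L_{ab}(U^a+V^b-2I)$ is orthogonal.

Impose (C1)–(C3) on the $V^b$ as well, with the reflections for $\mathcal C'$.

Each orthogonality condition becomes a linear equation when the expression is equated to a new orthogonal unknown. Multiply all constant terms on the right by one further orthogonal unknown. That unknown may be taken to be $I$, since a common orthogonal right factor does not change the residual norm. Stack the equations and divide by an integer depending only on $k$, so that $\|H\|\le1$. The matrix $H$ does not depend on $N$, and $p$ depends only on $k$.

Suppose that $U^a$ and $V^b$ are replaced by $I-2\mathsf A$ and $I-2\mathsf B$, with symmetric $\mathsf A\in\mathcal C$ and $\mathsf B\in\mathcal C'$. The expression $E$ in (C4) then satisfies

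$$E^\top E-I=4L_{ab}\big(\mathsf A^2-\mathsf A+\mathsf B^2-\mathsf B+\mathsf{AB}+\mathsf{BA}\big). \tag{11}$$

For the first claim, arrange the strategy into projectors $\mathsf A^a\in\mathcal C$ and $\mathsf B^b\in\mathcal C'$. Take $U^a=I-2\mathsf A^a$ and $V^b=I-2\mathsf B^b$. Then (C1)–(C3) hold exactly. By (1) and (11), the residual of (C4) can be made at most

$$8\|L_{ab}\mathsf A^a\mathsf B^b\|_\tau=8\,\tau(L_{ab}\mathsf A^a\mathsf B^b)^{1/2}.$$

The claim follows because the loss is $\sum_{a,b}\tau(L_{ab}\mathsf A^a\mathsf B^b)$.

For the second claim, take optimal unknowns. Write $\approx$ for equality up to $O(\operatorname{def}_N(H))$ in $\|\cdot\|_\tau$, with constants depending only on $k$. Each tested expression $E$ has bounded norm and is close to an orthogonal matrix, so $E^\top E\approx I$.

For (C1), this says $(U^a)^\top PU^a\approx P$, and hence $\Sigma U^a\approx U^a\Sigma$. By Lemma 9, $U^a\approx\bar U^a$, where $\bar U^a$ is the orthogonal projection of $U^a$ onto $\mathcal C$. The blocks of $\bar U^a$ are averages of diagonal blocks of $U^a$, so $\|\bar U^a\|\le1$.

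For (C2), we obtain $JU^a\approx(U^a)^\top J$. Since $J$ commutes with $\bar U^a$, this gives $U^a\approx(U^a)^\top$. Therefore the matrices

$$\hat{\mathsf A}^a=\tfrac12I-\tfrac14\big(\bar U^a+(\bar U^a)^\top\big)\in\mathcal C$$

satisfy $0\preceq\hat{\mathsf A}^a\preceq I$ and $U^a\approx I-2\hat{\mathsf A}^a$. By (C3), their sum $\hat S$ satisfies $\hat S\approx I$.

To normalize, let $\varphi(s)=\max(s,1)^{-1/2}$ and $\mathsf A^a=\varphi(\hat S)\hat{\mathsf A}^a\varphi(\hat S)$. Then add the positive part of $I-\hat S$ to $\mathsf A^1$. The resulting matrices lie in $\mathcal C$, are positive semidefinite and sum to $I$. Since $|\varphi(s)-1|\le|s-1|$, we still have $U^a\approx I-2\mathsf A^a$. The orthogonality of $U^a$ then gives $(\mathsf A^a)^2\approx\mathsf A^a$.

Construct $\mathsf B^b$ in the same way. The blocks of these matrices form a strategy of dimension $N$. Taking the trace of (11) and using (C4) gives $\tau(L_{ab}\mathsf A^a\mathsf B^b)=O(\operatorname{def}_N(H))$. Summing over $a,b$ bounds the loss. ∎

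### D. Lower bounds at a fixed horizon

The preceding constants depend neither on the size of the game nor on $N$. This leads to our main result.

**Theorem 2.** *Fix $T\ge3$. There are positive constants $\delta,\gamma,\bar c$ with the following property. Consider rational plants of any dimension with $Q=I$, $R=I$ and $\|A\|,\|B\|,\|D\|\le\bar c$, for which $\gamma$ is strictly feasible. Given such a plant and an integer $r_0\ge1$:*

1. *It is NP-hard to distinguish $r_1(\gamma)\le r_0$ from $r_1((1+\delta)\gamma)>(1+\delta)r_0$.*
2. *No algorithm distinguishes $r_\infty(\gamma)\le r_0$ from $r_\infty((1+\delta)\gamma)\ge(1+\delta)r_0$.*

*Moreover, for causal matrices with $T$ block rows, it is NP-hard to distinguish $\operatorname{band}_\epsilon(\mathbf X)\le r_0$ from $\operatorname{band}_{(1+\delta)\epsilon}(\mathbf X)>(1+\delta)r_0$.*

*Proof.* Take $k,\ell_0$ from Lemma 8 and $p,c'$ from Lemma 10. Fix $\eta\in(0,1/3]$ with $c'c_p\sqrt\eta<\ell_0$, and put $\theta=\eta/(14T)$. Fix a rational $\delta>0$ with

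$$(2T+1)\delta\le\eta,\qquad(1+\delta)(1+2\delta)\le\sqrt{1+\theta}.$$

Fix an integer $M\ge12T/\delta$, and let $\gamma=(1+2\delta)M^2$.

Given a game, construct in turn the matrix $H$, the forms (9), the matrix $\mathbf X$ of (8) and the plant of Lemma 5 with $\beta=2$. This takes polynomial time, and the norms of the plant matrices are bounded by a constant. Lemma 5 with $\epsilon=0$ shows that the gain $12TM<\gamma$ is attainable. Set $r_0=(2T+1)h$. Note that $\mathbf X$ has $r_0+h$ columns.

Suppose that a projective strategy of dimension $N$ has loss $\ell$. Lemmas 5, 6, 7 and 10 give

$$r_N(\gamma)\le\operatorname{band}_{1+\delta}(\mathbf X\otimes I_N)\le(r_0+h)N-\kappa_N(\delta)\le\Big(r_0+\frac{256\,h\ell}{\delta^2}\Big)N. \tag{12}$$

Suppose instead that every strategy of dimension $N$ has loss at least $\ell_0$. Lemma 10 gives $\operatorname{def}_N(H)>c_p\sqrt\eta$, so Lemma 7 gives $\kappa_N(\eta)<(1-\eta)hN$. By Lemmas 5 and 6,

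$$r_N((1+\delta)\gamma)\ge\operatorname{band}_{\sqrt{1+\theta}}(\mathbf X\otimes I_N)>(r_0+\eta h)N\ge(1+\delta)r_0N. \tag{13}$$

With $N=1$ and the first item of Lemma 8, these bounds prove item 1. They also prove the statement on bands, with $\epsilon=1+\delta$.

Now use the second item of Lemma 8. If the machine halts, $\ell$ can be arbitrarily small in (12), so $r_\infty(\gamma)\le r_0$. Otherwise, (13) holds for every $N$. An algorithm as in item 2 would therefore decide the halting problem. ∎

Item 1 also limits certificates of optimality. Unless NP = coNP, no system of short, efficiently checkable lower-bound certificates is always within a factor $1+\delta$ of the optimum. Item 2 implies that the savings from sharing a link may appear only for extremely many plants.

**Corollary 1.** *Fix $T\ge3$ and a computable function $\Phi$. There is an instance as in Theorem 2, of bit length $s$, with $r_\infty(\gamma)\le r_0$ and $r_N(\gamma)/N>(1+\delta)r_0$ for all $N\le\Phi(s)$.*

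*Proof.* Each $r_N(\gamma)$ is computable by quantifier elimination over the reals. Test whether $r_N(\gamma)\le(1+\delta)r_0N$ for some $N\le\Phi(s)$. By (13), the test fails for every non-halting machine. If the corollary were false, it would succeed for every halting machine. ∎

### E. Robustness to large relaxations of the gain

The procedure of [1] trades gain for fewer messages. Over long horizons, no constant loss of gain makes near-optimality tractable.

**Theorem 3.** *Fix an integer $\rho\ge1$, and let the horizon and the dimensions be part of the input. It is NP-hard to approximate $r_1(\gamma)$ within a factor $1+1/400$. This holds even if $Q=I$, $R=I$, $\gamma$ is strictly feasible and $r_1(\rho\gamma)=r_1(\gamma)$.*

*Proof.* Take a cubic graph with $n$ vertices, edges $\{i_t,j_t\}$ for $t=0,\dots,T-1$, and independence number $\alpha$. Its vertex cover number is $n-\alpha\ge T/3$. It is NP-hard to approximate this number within any factor below $100/99$ [19].

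Put $\epsilon=2\rho$, $L=7\epsilon n^2$ and $\mu_t=L^{t+1}$. For $\xi\in\mathbb R^n$ and scalars $v_t$, define a matrix $\mathbf X$ of the form (7) by

$$d_t=\xi_{i_t}-\xi_{j_t},\qquad e_t=v_t-\mu_td_t,\qquad z_t=(\mu_t\xi_{i_t},\ Le_t).$$

If $\xi$ is supported on a fixed maximum independent set and all $e_t$ vanish, then $\|z_t\|\le|v_t|$. This gives a $1$-silent subspace of dimension $\alpha$.

Conversely, consider an $\epsilon$-silent subspace. Substitute $v_s^2\le2e_s^2+2\mu_s^2d_s^2$ in $q_t\ge0$. Using $d_s^2\le2\|\xi\|^2$ and $\sum_{s<t}\mu_s^2\le2\mu_t^2/L^2$, we obtain

$$\mu_t^2\xi_{i_t}^2+(L^2-2\epsilon^2)\sum_{s\le t}e_s^2\le\epsilon^2\mu_t^2\big(2d_t^2+9\|\xi\|^2/L^2\big).$$

So the projection onto $\xi$ is injective. Let $W$ be its image, and put $\zeta=3\epsilon/L$. On $W\cap\ker d_t$, the functional $\xi_{i_t}$ has norm at most $\zeta$. Extend this restriction to $W$ with the same norm. The extension differs from $\xi_{i_t}$ by a multiple $\lambda_td_t$. Hence

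$$|(1-\lambda_t)\xi_{i_t}+\lambda_t\xi_{j_t}|\le\zeta\|\xi\|\quad\text{on }W.$$

Direct each edge toward the endpoint whose coefficient is larger in absolute value. That value is at least $1/2$, so $|\xi_{\rm head}|\le|\xi_{\rm tail}|+2\zeta\|\xi\|$.

Choose one vertex in each strongly connected component that has no incoming edge. These vertices are independent, and every vertex is reachable from one of them. If $\xi\in W$ vanishes on them, then $\|\xi\|\le2\zeta n^{3/2}\|\xi\|\le\frac67\|\xi\|$, so $\xi=0$. Thus $\dim W\le\alpha$.

By Lemma 2, $\operatorname{band}_1(\mathbf X)=\operatorname{band}_{2\rho}(\mathbf X)=T+n-\alpha$. Apply Lemma 5 with $\beta=2L^{T+1}$, $M=6T\beta$ and $\gamma=2M^2$. All data have polynomial bit length, $\gamma$ is strictly feasible, and

$$r_1(\gamma)=r_1(\rho\gamma)=T+n-\alpha\le4(n-\alpha).$$

Approximating this number within $1+1/400$ and subtracting $T$ approximates $n-\alpha$ within $1.01<100/99$. ∎

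## V. EXAMPLES

We first illustrate Theorem 1. Let $\mathbf X=\begin{bmatrix}1&0\\1&1\end{bmatrix}$ with scalar blocks, and let $\epsilon=0.7$. The singular values are $(\sqrt5\pm1)/2$, so the bound of [1] equals one. Formula (6) with $\lambda=0$ shows that the minimum band is two.

Next, we show that two identical plants can already share messages at $T=3$. On $\mathbb R^2$, take

$$S_0=\xi_1^2-\xi_2^2,\qquad S_1=2\xi_1\xi_2,\qquad S_2=-(S_0+S_1)/2.$$

If all three forms were at least $-1/5$ at a unit vector, then $|S_0|,|S_1|\le3/5$ there. This contradicts $S_0^2+S_1^2=1$, so $\kappa_1(1/5)=0$. For two copies, $\xi_1$ and $\xi_2$ are planar vectors. All three forms vanish when $\xi_2$ is the quarter-turn of $\xi_1$, so $\kappa_2(0)\ge2$.

Lemmas 5 and 6, with $M=18000$ and $\gamma=1.002M^2$, give a plant with 12 states such that

$$r_1(\gamma)=8,\qquad r_2(\gamma)\le14.$$

Consequently, no formula that is additive over identical copies, as (6) is, can be exact at horizon three.

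## VI. CONCLUSIONS AND FUTURE WORKS

We located the horizon at which minimal L2-consistent data-transmission becomes hard. Up to horizon two, and under strict feasibility, a scaled singular value count gives the optimum. From horizon three on, a constant gap in both messages and gain is NP-hard to close, and the same gap is undecidable for the asymptotic cost per plant.

The constant $\delta$ is small and we have not optimized it. The hard plants have growing state dimension, and our results do not exclude approximation within a larger constant factor. Finding the best such factor, and the largest saving that identical plants can obtain from a shared link, is left for future work.
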